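# The distance to the span of a k-wise independent spherical sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_m$ be uniformly distributed on the unit sphere of $\mathbb R^N$, with any $k$ of them independent. For fixed $k\ge2$ and $j=\lfloor k/2\rfloor$ we construct such a sample of size $N^{j/(j+1)+o(1)}$ whose span almost surely contains a prescribed vector, and we show that the exponent is optimal. For $k=2$ the optimal size has order $\sqrt N$. The square root condition in a distance bound of Maurer, whose proof uses only pairwise independence, is therefore necessary under that hypothesis, even for the uniform distribution.

## 1 Introduction

A random vector is called $N$-spherical if it is uniform on the unit sphere of $\mathbb R^N$. We call $\mathbf X=(X_1,\dots,X_m)$ a *$k$-wise independent $N$-spherical sample* if any $k$ of its members are independent and $N$-spherical. We write $[\mathbf X]$ for its span and $d(u,[\mathbf X])$ for the distance from a fixed vector $u$ to this span.

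Maurer [10] bounds this distance from below for iid samples, using the covariance operator. In the spherical case he obtains, with probability at least $1-\delta$,
$$d(u,[\mathbf X])^2\ge\|u\|^2\Big(1-\frac{4m}{N\delta}\Big),\tag{1}$$
provided that $m<\sqrt{N\delta/32}$. He points to this proviso as a weakness, since an iid spherical sample stays far from $u$ until $m$ is of order $N$.

His proof, however, involves only two sample points at a time, so it applies to pairwise independent samples. How far can the proviso be relaxed by any argument which uses only the joint laws of $k$ points, even if it knows these laws exactly? Our main result gives the limit. Throughout, $k\ge 2$ and $j=\lfloor k/2\rfloor$.

**Theorem 1.** *Fix $k$ and $\epsilon>0$, and let $N$ be sufficiently large. For every $u\in\mathbb R^N$ and every*
$$m\ge N^{j/(j+1)+\epsilon}$$
*there is a $k$-wise independent $N$-spherical sample of size $m$ with $u\in[\mathbf X]$ almost surely.*

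The exponent cannot be lowered, because a higher trace can be substituted for the Frobenius norm in Maurer's argument.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $\mathbf X$ be a $k$-wise independent $N$-spherical sample with $k\le m\le N$. If $m(Km/N)^j\le\delta/2$, then for every $u$ inequality (1) holds with probability at least $1-\delta$.*

The critical exponents are thus $1/2$ for $k=2,3$, then $2/3$ for $k=4,5$, then $3/4$ for $k=6,7$, and so on. No fixed $k$ reaches the range available for iid samples. The proofs also show that the least number of $k$-wise independent standard Gaussian vectors in $\mathbb R^N$ which can be almost surely linearly dependent is $N^{j/(j+1)+o(1)}$.

For $k=2$ we show in Section 6 that $9\sqrt N$ points suffice in Theorem 1, which matches Maurer's condition up to a constant for fixed $\delta$. For $k\ge3$ we do not know whether $N^\epsilon$ can be replaced by a constant. Section 5 gives the consequences for linear regression.

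Under full independence the distance is well understood for spherical vectors [5] and for vectors with concentrated quadratic forms [6], and Gram matrices have been controlled under weak moment assumptions [8]. Under limited independence, trace estimates like that in Theorem 2 are standard. See Alon and Nussboim [3], who also give counterexamples for graphs with $k$-wise independent edges, and see [1] for deterministic rank bounds. Over a finite field, $k+1$ uniform vectors with sum zero are already $k$-wise independent, and constructions of this kind are exploited in [7]. We know of no earlier construction attaining the trace bound for $k$-wise independent real Gaussian or spherical vectors. The difficulty is that the entire joint law of any $k$ vectors, with their $kN$ coordinates, is prescribed. Our proof borrows the genus expansion of Gaussian matrix integrals [14] and the idea of correcting approximate to exact $k$-wise independence [2].

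## 2 Notation and definitions

For a matrix $A$ we write $\|A\|_\infty$ for the operator norm, $\|A\|_2$ for the Frobenius norm and $|A|$ for the largest modulus of an entry. The last notation is also used for vectors. If $S$ is a set of indices, then $A_S$ is the principal submatrix of a symmetric matrix $A$, and $x_S$ consists of the corresponding columns of a data matrix $x$.

Implied constants may depend on $k$ and other fixed parameters, but never on $m$, $n$ or $N$. An event is *overwhelmingly likely* if its complement has probability $O(n^{-a})$ for every $a$.

A *graph* may have loops and multiple edges, but has no isolated vertices. A graph $F$ has $v(F)$ vertices and $e(F)$ edges. A *cycle* has length at least two, so a double edge is a cycle and a loop is not. We set
$$\beta(F)=\begin{cases}2&\text{if $F$ is a cycle,}\\1&\text{if $F$ is any other connected graph,}\\0&\text{if $F$ is disconnected,}\end{cases}\qquad \sigma_F=m^{(\beta(F)-v(F))/2}.$$
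If $F$ is obtained from $F'$ by identifying vertices, then
$$\sigma_{F'}\le\sigma_F,\tag{2}$$
because a nontrivial identification lowers $v$ by at least one and $\beta$ by at most one.

Let $M$ be a random symmetric matrix and place the vertices of $F$ at distinct indices. We write $\kappa_F(M)$ for the joint cumulant of the entries $M_{ab}$, one for each edge $ab$ of $F$. Whenever we use this notation, the value does not depend on the placement. Cumulants are multilinear and add over independent summands. They vanish when their arguments split into two independent groups, and moments are universal polynomials in them.

We need three facts about Gaussian variables.

- *The diagram formula* [11]. The joint cumulant of several products of centered jointly Gaussian variables is a sum over those pairings of the factors which connect all the products. Each pairing contributes the product of the covariances of its pairs.
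- *Hypercontractivity* [9]. On polynomials of bounded degree in Gaussian variables, the $L_q$-norms with $1\le q<\infty$ are equivalent, with constants independent of the number of variables.
- The operator norm of an $m\times m$ standard Gaussian matrix is $O(\sqrt m)$ in each of these $L_q$-norms [13].

A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. With $W_n$ we denote the Gramian of independent standard Gaussian vectors in $\mathbb R^n$, and we put
$$Z^*=(W_n-nI)/\sqrt n .$$
For $h\le n$ vectors, $W_n$ has the Wishart density $\omega_n(\Sigma)\propto(\det\Sigma)^{(n-h-1)/2}e^{-\operatorname{tr}\Sigma/2}$ on the positive definite cone.

## 3 Proof of Theorem 1

The main task is to construct $k$-wise independent Gaussian vectors which are linearly dependent. This cannot be done just by moving the eigenvalues of a Wishart matrix. Indeed, suppose that an $N\times m$ matrix $X$ with $m\le N$ has a law invariant under orthogonal maps on the right. Its first column is then distributed as $X\xi$ for an independent $m$-spherical $\xi$. If $X$ has a kernel with positive probability, this column has norm at most $t$ with probability at least $ct^{m-1}$ for small $t$. A Gaussian column only allows $O(t^N)$.

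We instead plant a large eigenvalue and cancel its effect on small principal submatrices, one cumulant at a time (Lemmas 1 to 3). A random projection then converts the agreement of moments into agreement of distributions (Lemma 4).

We begin with a counting lemma. Let $\Gamma$ be a graph with a distinguished edge $f_0$. A *gluing* of $r\ge1$ disjoint copies of $\Gamma$ is a matching of some of their edges, subject to two conditions:

- each pair consists of the same edge $f\ne f_0$ in two different copies;
- the pairs connect all $r$ copies.

We identify corresponding endpoints of matched edges and then delete all matched edges. The vertices left isolated are called *inner*. The remaining edges form a graph, called the *boundary*.

**Lemma 1.** *If a gluing of $r$ copies of $\Gamma$ has $i$ inner vertices and boundary $F$, then $m^i\sigma_\Gamma^r\le\sigma_F$.*

*Proof.* Each vertex $z$ of the glued object comes from a single vertex of $\Gamma$, its type, in some number $d(z)$ of copies. For inner vertices $d(z)\ge2$. Put
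$$\Delta=r\,v(\Gamma)-2i-v(F)=\sum_{z\in F}(d(z)-1)+\sum_{z\text{ inner}}(d(z)-2).$$
We have to show that $\Delta\ge r\beta(\Gamma)-\beta(F)$. For disconnected $\Gamma$ this follows from $\Delta\ge0$.

If $\Gamma$ is a cycle, fill each copy with a polygon. Gluing the polygons gives a connected compact surface whose boundary $F$ consists of $c\ge1$ cycles. None of them is a loop, because the ends of an edge have different types. The surface has $i+v(F)$ vertices, $(r\,v(\Gamma)+v(F))/2$ edges and $r$ faces. Its Euler characteristic is therefore $r-\Delta/2$, and this is at most $2-c$. So $\Delta\ge2r-2$ when $F$ is a cycle, and $\Delta\ge2r$ otherwise.

For any other connected $\Gamma$ it suffices to show that $\Delta\ge r-1$, and that $F$ is connected if equality holds. Start with each copy in a class of its own. Visit first the vertices of $F$, and then the inner vertices in order of increasing distance of their type from $f_0$. At each vertex merge the classes of all copies containing it. In total the number of classes falls by $r-1$.

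At a vertex $z$ of $F$ the number falls by at most $d(z)-1$. Now let $z$ be inner, of type $x$. Since $x$ is not on $f_0$, there is an edge $xy$ with $y$ nearer to $f_0$. The $d(z)$ copies of this edge at $z$ are matched among themselves, and partners share a vertex of type $y$ which has already been visited. So at $z$ the number of classes falls by at most $(d(z)-2)/2$. Summation gives $\Delta\ge r-1$.

Suppose that $\Delta=r-1$. Then every inner vertex has $d(z)=2$ and merges nothing, and every vertex $z$ of $F$ merges $d(z)$ distinct classes. Hence the copies are connected through shared vertices of $F$, and no two copies share two such vertices.

Consider a path within one copy which joins two distinct vertices of $F$ and has only inner vertices in between. If one of its edges were matched into a second copy, then all of them would be, since $d(z)=2$ along the way. The two copies would then share both ends of the path, which is impossible. So the path is a single edge of $F$. As $\Gamma$ is connected, the vertices of $F$ in any one copy lie in one component of $F$, and it follows that $F$ is connected. ∎

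Fix $D\ge2$ and let $\mathcal F$ be the finite set of isomorphism classes of graphs with $v(F)\le k$ and $1\le e(F)\le D$. The next lemma shows that the cumulants of a GOE matrix can all be adjusted, each on its scale $\sigma_F$, while the norm stays of order $\sqrt m$.

**Lemma 2.** *For $m\ge k$ there are random symmetric $m\times m$ matrices $M(\eta)$, defined on one probability space and affine in $\eta\in\mathbb R^{\mathcal F}$, with the following properties.*

*(i) For $|\eta|\le1$ and every fixed $q<\infty$, the entries of $M(\eta)$ are $O(1)$ in $L_q$, and $\|M(\eta)\|_\infty$ is $O(\sqrt m)$ in $L_q$.*

*(ii) For $F\in\mathcal F$,*
$$\kappa_F(M(\eta))=\kappa_F(\mathrm{GOE})+\sigma_F\big(a_F\eta_F+\Psi_F(\eta)\big).$$
*Here $a_F$ lies between two positive constants, and $\Psi_F$ is a polynomial with bounded coefficients whose terms have degrees between $2$ and $D$.*

*Proof.* For $\Gamma\in\mathcal F$, orient the edges and distinguish one edge $f_0$. For the edges $f\ne f_0$ take independent $m\times m$ matrices $A^f$ with iid standard Gaussian entries, except that $A^f$ is diagonal, with such entries on the diagonal, when $f$ is a loop. Define
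$$A^{f_0}_{ab}=\eta_\Gamma\,\sigma_\Gamma\sum_{\phi:\ \phi(f_0)=(a,b)}\ \prod_{f\ne f_0}A^f_{\phi(f)},\qquad M^\Gamma=\sum_{f}\big(A^f+(A^f)^T\big).\tag{3}$$
Here $\phi$ runs over the injective maps from the vertices of $\Gamma$ to $\{1,\dots,m\}$, and the last sum includes $f_0$.

Take the $M^\Gamma$ independent and put $M(\eta)=M^0+c\sum_\Gamma M^\Gamma$. At $\eta=0$ the sum has independent centered Gaussian entries of bounded variance on and above the diagonal. We can therefore choose a constant $c>0$ and an independent Gaussian matrix $M^0$ so that $M(0)$ is a GOE matrix. The law of $M(\eta)$ is invariant under permutations of the indices.

(i) Only $A^{f_0}$ needs attention. For given $(a,b)$ the products in (3) are orthonormal, also when noninjective maps are admitted. So the second moment of an entry is at most $m^{\beta(\Gamma)-2}$ if $f_0$ is not a loop, and at most $m^{\beta(\Gamma)-1}$ if it is. In both cases it is at most $1$. Moreover $\mathbb E\|A^{f_0}\|_2^2\le m^{\beta(\Gamma)}$. By hypercontractivity this proves everything except the norm bound for cycles.

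If $\Gamma$ is a cycle of length $\ell$, the sum over all maps $\phi$ is a product of $\ell-1$ Gaussian matrices. After multiplication by $\sigma_\Gamma=m^{1-\ell/2}$ its norm is $O(\sqrt m)$ in $L_q$. The $O(m^{\ell-1})$ noninjective maps contribute a matrix of expected squared Frobenius norm $O(m)$, and hypercontractivity applies again.

(ii) By additivity we can consider each $M^\Gamma$ separately. Multilinearity writes $\kappa_F(M^\Gamma)$ as a sum of boundedly many cumulants of entries of the matrices $A^f$. Those without an entry of $A^{f_0}$ give the value at $\eta=0$.

Take a cumulant with $r\ge1$ entries of $A^{f_0}$, expand them as sums over $\phi_1,\dots,\phi_r$, and apply the diagram formula. A pairing contributes $1$ if each pair consists of the same entry of the same matrix, and $0$ otherwise. In a contributing pairing no two factors of one product are paired. No two of the arguments which are single Gaussian entries are paired either, since this would disconnect the pairing.

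The pairs between the $r$ products therefore define a gluing. The edges of its boundary $F'$ correspond bijectively to the edges of $F$. The maps $\phi_1,\dots,\phi_r$ must agree on identified vertices, and their values on $F'$ are prescribed. So there are at most $m^i$ choices for them, and none unless $F$ is obtained from $F'$ by identifying vertices. By Lemma 1 and (2), the coefficient of $\eta_\Gamma^r$ is $O(\sigma_F)$.

For $r=1$ we have $F'=\Gamma$, and injectivity of $\phi_1$ forces $F\cong\Gamma$. In this case the coefficient is $\sigma_\Gamma$ times a bounded positive integer. ∎

**Lemma 3.** *Fix $\alpha$ with $j/(j+1)<\alpha<1$, and fix $\tau>0$ and $D\ge2$. There is $p>0$ such that, for all large $n$ and $m=\lceil n^\alpha\rceil$, some random symmetric $m\times m$ matrix $Z$ has the following properties.*

*(i) Almost surely $|Z|\le n^\tau$ and $nI+\sqrt nZ$ is positive semidefinite.*

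*(ii) The matrix $nI+\sqrt nZ$ is singular with probability at least $p$.*

*(iii) If $|S|=k$ and $Q$ is a monomial of degree at most $D$, then $\mathbb EQ(Z_S)=\mathbb EQ(Z^*_S)+O(n^{-k-1})$.*

*Proof.* Put $t=\sqrt{n/m}$ and $\theta=t^{-1}+t^{2j}/m$. By the choice of $\alpha$ we have $\theta=O(n^{-c})$ for some $c>0$. We write $v$ and $e$ for $v(F)$ and $e(F)$.

*The Wishart cumulants.* For $e\le2$ the cumulants of $Z^*$ are those of the GOE. For $e\ge3$ we have $\kappa_F(Z^*)=n^{1-e/2}\kappa_F(gg^T)$, where $g$ is a standard Gaussian vector. This vanishes unless $F$ is connected with all degrees even. Such a graph is a cycle or has $v\le e-1$, so $\sigma_F\ge m^{1-e/2}$. Hence
$$\kappa_F(Z^*)-\kappa_F(\mathrm{GOE})=O(\theta\sigma_F)\qquad(F\in\mathcal F).\tag{4}$$

*The planted matrix.* Let $w$ be uniform on $\{-1,1\}^m$. We construct a symmetric matrix $R$ with
$$\kappa_F\big(\tfrac{\sqrt n}{m}R\big)=O(\theta\sigma_F)\qquad(F\in\mathcal F).\tag{5}$$
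Note that $\sqrt n/m=t/\sqrt m\le 1$.

For $j=1$ take iid standard Gaussians $g_{ab}$, $a<b$. Let $R$ have zero diagonal, put $R_{ab}=-w_aw_b|g_{ab}|$ if $a\le m/2<b$, and put $R_{ab}=g_{ab}$ for the other pairs $a<b$. Among any three indices the pairs of the first kind form a forest, so the three off-diagonal entries are iid standard Gaussians. As $k\le3$, the only nonzero cumulant in (5) is the variance $t^2/m$, for which $\sigma_F=1$.

For $j\ge2$ let $R=w'w'^T-ww^T$, where $w'$ is an independent copy of $w$. Then $\kappa_F(R)=(1+(-1)^e)\kappa_F(ww^T)$. This vanishes unless $e$ is even and $F$ is connected, loopless and has even degrees.

If such a graph has $v=e-1$, it consists of two cycles with one common vertex. The products $w_aw_b$ along one cycle are independent of those along the other, so the cumulant vanishes in this case too. Thus either $F$ is a cycle with $e\le2j$, or $v\le\min(e-2,2j+1)$.

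The left side of (5), divided by $\sigma_F$, is $O(t^em^{(v-e-\beta(F))/2})$. For a cycle this is $O(t^{2j}/m)$. For the other graphs we use $t^4\le t^{2j}\le m$, which gives
$$t^em^{(v-e-1)/2}\le\begin{cases}t^{2j+2}m^{-3/2}\le t^{2j}/m&\text{if }e\le2j+2,\\ t^{2j}(t^2/m)^{(e-2j)/2}\le t^{2j}/m&\text{if }e\ge2j+4.\end{cases}$$
This proves (5).

*Cancellation.* For $s\in[0,4]$ define
$$y_F(s)=\sigma_F^{-1}\Big(\kappa_F(Z^*)-\kappa_F(\mathrm{GOE})-\kappa_F\big(s\tfrac{\sqrt n}mR\big)\Big).$$
This is a polynomial in $s$, and it is $O(\theta)$ by (4) and (5). Starting from $\eta=0$, iterate the map with components $\eta\mapsto a_F^{-1}(y_F(s)-\Psi_F(\eta))$. The iterates remain $O(\theta)$, and in that range $\Psi$ has Lipschitz constant $O(\theta)$. After boundedly many steps we obtain a polynomial $\eta(s)$ of bounded degree such that, on $[0,4]$,
$$|\eta(s)|\le1,\qquad a_F\eta_F(s)+\Psi_F(\eta(s))=y_F(s)+O(n^{-k-1}).$$
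With $M$ independent of $R$, put
$$Z(s)=M(\eta(s))+s\tfrac{\sqrt n}mR .$$
Since $\sigma_F\le1$, the cumulants of $Z(s)$ and $Z^*$ indexed by $\mathcal F$ differ by $O(n^{-k-1})$. They are bounded, so $Z(s)$ satisfies (iii) for each fixed $s$.

*Singularity.* Let $E$ be the event that, for all $s\in[0,4]$,
$$|Z(s)|\le n^\tau,\quad\|M(\eta(s))\|_\infty\le\sqrt n/4,\quad\|R\|_2\le2m,\quad\langle Rw,w\rangle\le-m^2/3 .$$
This event is overwhelmingly likely. The first two conditions follow from Markov's inequality, Lemma 2(i) and the bounded moments of the entries of $R$. Here we use that a norm of $M(\eta)$ is maximal over $|\eta|\le1$ at one of boundedly many vertices. The last two conditions follow from concentration of independent sums. Indeed $\langle Rw,w\rangle$ has mean $-(1+o(1))m^2/\sqrt{2\pi}$ if $j=1$, and equals $\langle w,w'\rangle^2-m^2$ if $j\ge2$.

We condition on $E$. By the Cauchy–Schwarz inequality this preserves (iii) for each fixed $s$. On $E$ the matrix
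$$I+Z(s)/\sqrt n=I+M(\eta(s))/\sqrt n+sR/m$$
is positive definite for $s\le1/4$. At $s=4$ its Rayleigh quotient at $w$ is at most $1+1/4-4/3<0$. So there is a first $s^*\in(1/4,4)$ at which it is singular, and there it is positive semidefinite.

Since $s^*$ depends on the matrices, we cannot simply substitute it in (iii). But all the $Q(Z(s)_S)$ are polynomials in $s$ of degree less than some constant $L$. Fix distinct nodes $s_1,\dots,s_L\in[0,1/4]$, with Lagrange polynomials $\ell_1,\dots,\ell_L$. Choose $p>0$ so that $p|\ell_l|\le1/L$ on $[0,4]$ for all $l$. Given the matrices, let
$$Z=\begin{cases}Z(s^*)&\text{with probability }p,\\ Z(s_l)&\text{with probability }1/L-p\,\ell_l(s^*),\quad 1\le l\le L.\end{cases}$$
These probabilities sum to one because $\sum_l\ell_l=1$. By the interpolation formula the conditional expectation of $Q(Z_S)$ is $L^{-1}\sum_lQ(Z(s_l)_S)$. Thus $Z$ satisfies (iii), and (i) and (ii) hold by construction. ∎

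**Lemma 4.** *Fix $\epsilon>0$. There is $p'>0$ such that, for all large $N$, some family of at most $N^{j/(j+1)+\epsilon}$ standard Gaussian vectors in $\mathbb R^N$ is $k$-wise independent and is linearly dependent with probability at least $p'$.*

*Proof.* Choose $\alpha\in(j/(j+1),1)$ and $\tau\in(0,1/12)$ with $\alpha/(1-8\tau)<j/(j+1)+\epsilon$. Put
$$n=\lceil N^{1/(1-8\tau)}\rceil,\qquad m=\lceil n^\alpha\rceil,\qquad\Lambda=n^\tau,\qquad D=\lceil(k+1)/\tau\rceil .$$
For large $N$ the size $m$ is as required, and $\Lambda^4\le N\le n\Lambda^{-8}$.

Take $Z$ from Lemma 3 and realize $nI+\sqrt nZ$ as the Gramian of $m$ vectors in $\mathbb R^n$. Apply one independent Haar orthogonal map to all of them and keep the first $N$ coordinates. Let $\nu$ be the law of the resulting $N\times m$ matrix $X$. Its columns are linearly dependent with probability at least $p$.

Let $\gamma$ denote standard Gaussian measure. Densities of data matrices will be taken with respect to $\gamma$. Call a matrix $x$ with $N$ rows *typical* if $|x^Tx-NI|\le\Lambda^2\sqrt N$.

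For $|S|\le k+2$ the law of $X_S$ given $Z$ depends only on $z=Z_S$, and it has density
$$H(x,z)=\frac{\omega_{n-N}(\Sigma-x^Tx)}{\omega_n(\Sigma)},\qquad\Sigma=nI+\sqrt nz .\tag{6}$$
To see this, note that it is the law of the first $N$ rows $x$ of an $n\times|S|$ Gaussian matrix, conditioned on the Gramian $\Sigma$. That Gramian is $x^Tx$ plus an independent $W_{n-N}$. Bayes' formula gives (6) for almost every positive definite $\Sigma$, and continuity gives it for all of them.

*The density at typical points.* Let $|S|=k$, let $x$ be typical, and put $G=x^Tx$. Consider complex symmetric $z$ with $|z|\le\Lambda^2$. On this polydisc both $\Sigma$ and $\Sigma-G$ equal $n(I+o(1))$, so $\log H(x,\cdot)$ extends analytically. Its gradient with respect to $\Sigma$ is
$$\tfrac12(\Sigma-G)^{-1}\big[n(G-NI)-N(\Sigma-nI)-(k+1)G\big]\Sigma^{-1}=O\big(\Lambda^2\sqrt N/n\big).$$
Since $\Sigma$ varies by $O(\Lambda^2\sqrt n)$, the variation of $\log H$ is $O(\Lambda^4\sqrt{N/n})=O(1)$.

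By (6) we have $\mathbb EH(x,Z_S^*)=1$, and $Z^*_S$ lies in the polydisc with probability at least $1/2$. Hence $H(x,\cdot)=O(1)$ throughout the polydisc. By Cauchy's estimates its Taylor coefficients of degree $d$ are $O(\Lambda^{-2d})$, uniformly in $d$ and $x$. So its Taylor polynomial $P_x$ of degree $D$ has bounded coefficients, and approximates it to within $O(n^{-k-1})$ on $|z|\le\Lambda$.

The event $|Z_S^*|\le\Lambda$ is overwhelmingly likely. Writing $\approx$ for equality up to $O(n^{-k-1})$, we get from Lemma 3
$$\mathbb EH(x,Z_S)\approx\mathbb EP_x(Z_S)\approx\mathbb EP_x(Z_S^*)\approx\mathbb E\big[H(x,Z_S^*)\,1\{|Z_S^*|\le\Lambda\}\big].$$
By (6) the last expression equals $\Pr\{|G+W_{n-N}-nI|\le\Lambda\sqrt n\}$. This event is overwhelmingly likely, because $|G-NI|\le\sqrt n$. We conclude that
$$\text{the density of $X_S$ is $1+O(n^{-k-1})$, uniformly at typical points.}\tag{7}$$

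*Atypical samples.* For $|S|\le k+2$, $|z|\le\Lambda$ and arbitrary $x$ we claim that
$$H(x,z)\le e^{O(\Lambda^2)}.\tag{8}$$
The numerator in (6) is $O(1)$, being a convolution with the bounded density $\omega_{|S|+1}$. On the box $|\Sigma-nI|\le\Lambda\sqrt n$ the gradient of $\log\omega_n$ is $O(\Lambda/\sqrt n)$, so $\log\omega_n$ varies by $O(\Lambda^2)$. The box has volume $n^{O(1)}$ and Wishart probability at least $1/2$. This bounds the denominator from below and proves (8).

Let $T$ be the set of typical $N\times m$ matrices, and fix a typical $x_S$ with $|S|=k$. Under $\gamma$, given $x_S$, any one entry $(a,b)$ of the Gramian violates typicality with probability at most $2e^{-c\Lambda^4}$, by Bernstein's inequality. Apply (8) to $S\cup\{a,b\}$ and sum over $a,b$. This shows that the $S$-marginals of both $\nu|_{T^c}$ and $\gamma|_{T^c}$ have density at most $m^2e^{O(\Lambda^2)-c\Lambda^4}$ at $x_S$.

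Together with (7), it follows that the $S$-marginals of both $\nu|_T$ and $\gamma|_T$ have density $1+O(n^{-k-1})$ at typical points. At all other points both densities vanish.

*Exact correction.* The signed measure $\chi=\nu|_T-\gamma|_T$ therefore has marginal densities $h_S$ which are uniformly $O(n^{-k-1})$. This holds for $|S|=k$, and by integration for all $|S|\le k$, including $S=\emptyset$. Form the Hoeffding expansion
$$g(x)=\sum_{|S|\le k}\ \sum_{U\subseteq S}(-1)^{|S\setminus U|}h_U(x_U).$$
The inner sum integrates to zero in each variable indexed by $S$. Möbius inversion then shows that $g\gamma$ and $\chi$ have the same marginals on all sets of at most $k$ indices.

Also $\sup|g|=O(m^kn^{-k-1})\le1$ for large $N$. Hence
$$\mu=\gamma+\tfrac12(\chi-g\gamma)=\tfrac12\nu|_T+\big(1-\tfrac12 1_T-\tfrac12g\big)\gamma$$
is a probability measure with exactly the $k$-marginals of $\gamma$, and $\mu\ge\frac12\nu|_T$. Finally $\nu(T)=\gamma(T)+h_\emptyset=1-o(1)$. So under $\mu$ the columns are linearly dependent with probability at least $p/2-o(1)$. ∎

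It remains to make the dependence certain and to point it at $u$. The first step uses $k$-wise independent events of which at least one always occurs. Such families are studied in [4]; a crude one is enough here.

**Lemma 5.** *Let $q$ be a prime and $N\ge2$. Suppose that a $k$-wise independent $(N-1)$-spherical sample of size $m$ is linearly dependent with probability at least $1/q$. Put $m'=m(q^k-1)/(q-1)$. Then there is such a sample of size $m'$ which is almost surely linearly dependent. Moreover, for every $u\in\mathbb R^N$ there is a $k$-wise independent $N$-spherical sample $\mathbf X$ of size $m'$ with $u\in[\mathbf X]$ almost surely.*

*Proof.* Write the given law as $q^{-1}\mu_0+(1-q^{-1})\mu_1$, where $\mu_0$ is concentrated on linearly dependent samples. Choose a nonzero point $z$ on each of the $(q^k-1)/(q-1)$ lines through the origin in $\mathbb F_q^k$. Let $f$ be a uniformly random homogeneous polynomial of degree $k-1$ in $k$ variables over $\mathbb F_q$.

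Given $k$ of the chosen points, there is a product of $k-1$ linear forms which vanishes at all of them except a prescribed one. So any $k$ of the values $f(z)$ are independent and uniform. By Chevalley's theorem [12], a form over a finite field whose degree is positive and less than the number of variables has a nontrivial zero. So at least one $f(z)$ vanishes.

Given $f$, draw an independent block for each $z$, from $\mu_0$ if $f(z)=0$ and from $\mu_1$ otherwise. Any $k$ blocks are independent copies of the given sample. Their union $(Y_1,\dots,Y_{m'})$ is therefore $k$-wise independent, and it is almost surely linearly dependent.

For the second claim we may assume $\|u\|=1$ and place the $Y_i$ in $u^\perp$. Let $\xi_i$ be iid, independent of the $Y_i$, and distributed as one coordinate of an $N$-spherical vector. Then
$$X_i=\xi_iu+\sqrt{1-\xi_i^2}\,Y_i$$
defines a $k$-wise independent $N$-spherical sample. Choose a nontrivial relation $\sum_i c_iY_i=0$ depending only on the $Y_i$. Then
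$$\sum_i\frac{c_i}{\sqrt{1-\xi_i^2}}X_i=\Big(\sum_i\frac{c_i\xi_i}{\sqrt{1-\xi_i^2}}\Big)u .$$
The $\xi_i$ have continuous distributions, so the coefficient of $u$ is almost surely nonzero. ∎

*Proof (of Theorem 1).* Apply Lemma 4 in dimension $N-1$ with $\epsilon/2$, and normalize the vectors. Then apply Lemma 5 with a fixed prime $q\ge1/p'$. This multiplies the sample size by a constant, so for large $N$ the size is at most $N^{j/(j+1)+\epsilon}$. Any larger size is reached by appending independent $N$-spherical vectors. ∎

## 4 Proof of Theorem 2

We use the following case of [13, Theorem 5.58]. If an $N\times m$ matrix with $m\le N$ has iid $N$-spherical columns, then with probability at least $1-2e^{-ct^2}$ all its singular values are within $(K_0\sqrt m+t)/\sqrt N$ of $1$. Here $c$ and $K_0$ are absolute constants. Let $G_0$ be the Gramian of these columns. Integrating the tail bound gives an absolute constant $K_1$ with
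$$\mathbb E\|G_0-I\|_\infty^{2j}\le(K_1m/N)^j\qquad\text{for }2j\le m\le N .$$

Now let $G$ be the Gramian of $\mathbf X$. Each term in the expansion of $\operatorname{tr}(G-I)^{2j}$ involves at most $2j\le k$ vectors, so the trace has the same expectation as for $G_0$. With $K=4K_1$, Markov's inequality gives
$$\Pr\{\|G-I\|_\infty>1/2\}\le4^j\,\mathbb E\operatorname{tr}(G_0-I)^{2j}\le m(Km/N)^j .\tag{9}$$

The rest follows Maurer [10]. Put $y_i=\langle u,X_i\rangle$, so that $\mathbb E\|y\|^2=m\|u\|^2/N$. By (9) and Markov's inequality, with probability at least $1-\delta$ we have both $\|G^{-1}\|_\infty\le2$ and $\|y\|^2\le2m\|u\|^2/(N\delta)$. Since $d(u,[\mathbf X])^2=\|u\|^2-\langle G^{-1}y,y\rangle$, inequality (1) follows. ∎

By (9), almost sure linear dependence requires $m\ge(N/K)^{j/(j+1)}$. Lemmas 4 and 5 attain this exponent. Spherical and Gaussian samples are converted into each other by normalization or by multiplication with independent lengths, so this proves the statement on Gaussian vectors in the introduction.

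## 5 Application to linear regression

A learner receives the inputs $X_i$ and the labels $\langle u,X_i\rangle$ for some $u\ne0$, and returns a vector $w$. For an independent $N$-spherical test point $X$, the normalized error is
$$\frac{\mathbb E(\langle w,X\rangle-\langle u,X\rangle)^2}{\mathbb E\langle u,X\rangle^2}=\frac{\|w-u\|^2}{\|u\|^2}.$$
As shown in [10], a deterministic unitarily equivariant algorithm must return some $w\in[\mathbf X]$. Minimum norm interpolation is such an algorithm. It returns the orthogonal projection of $u$ onto $[\mathbf X]$, so the least error in this class is exactly $d(u,[\mathbf X])^2/\|u\|^2$.

**Theorem 3.** *Fix $k$ and $\epsilon>0$, let $N$ be sufficiently large, and let $u\in\mathbb R^N$ be nonzero.*

*(i) If $k\le m\le N^{j/(j+1)-\epsilon}$, then for every $k$-wise independent $N$-spherical sample, with probability at least $1-N^{-\epsilon}$, every $w\in[\mathbf X]$ has normalized error at least $1-4N^{-1/(j+1)}$.*

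*(ii) If $m\ge N^{j/(j+1)+\epsilon}$, then there is such a sample on which minimum norm interpolation almost surely has error zero.*

*Proof.* Part (i) is Theorem 2 with $\delta=N^{-\epsilon}$. Its condition holds for large $N$ because $m(Km/N)^j\le K^jN^{-(j+1)\epsilon}$. Part (ii) is Theorem 1. ∎

In (ii) any $k$ labelled examples have exactly the law they would have under iid sampling. By the construction in Lemma 5 the labels are even mutually independent. The law of the sample depends on $u$, and for $m<N$ it has to: for any fixed sample, the least error averaged over unit targets is at least $1-m/N$. So the average lower bound needs no independence, while a lower bound for every individual target depends on the order of independence in the way described by Theorem 3.

## 6 Pairwise independent samples

For $k=2$, which is the independence used in [10], a direct construction removes the factor $N^\epsilon$.

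**Theorem 4.** *For sufficiently large $N$, every $u\in\mathbb R^N$ and every $m\ge9\sqrt N$, there is a pairwise independent $N$-spherical sample of size $m$ with $u\in[\mathbf X]$ almost surely.*

*Proof.* Let $h$ be the least even integer with $h\ge\sqrt{N-1}$. Let $\pi$ be the law of the absolute inner product of two independent $(N-1)$-spherical vectors. Its density is proportional to $(1-x^2)^{(N-4)/2}$ on $[0,1]$. This density is decreasing, and its value at $1/h$ is $(\sqrt{2/\pi}\,e^{-1/2}+o(1))h>h/3$, where $\pi$ under the root is the usual constant. So the law $\pi$ is a mixture, with weights $1/3$ and $2/3$, of the uniform law on $[0,1/h]$ and some law $\pi'$ on $[0,1]$.

We define two random matrices indexed by $\mathbb Z_{2h+1}$, both with unit diagonal. Let $U$ be uniform on $[0,1/h]$. The first matrix has entry $-U$ at odd cyclic distances and $-(1/h-U)$ at nonzero even cyclic distances. Its rows sum to zero, so it is a weighted graph Laplacian, and hence positive semidefinite and singular. In the second matrix all off-diagonal entries equal one variable with law $\pi'$. This matrix is positive semidefinite as well.

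Choose the first matrix with probability $1/3$ and the second otherwise, and realize it as the Gramian of unit vectors in $\mathbb R^{N-1}$. Multiply these vectors by independent random signs, and apply one Haar orthogonal map to all of them. Each pair then has an orthogonally invariant law, and its inner product is symmetric with absolute value distributed according to $\pi$. So each pair is independent and $(N-1)$-spherical.

The sample is linearly dependent with probability at least $1/3$. Lemma 5 with $q=3$ gives the required sample with $4(2h+1)\le9\sqrt N$ points, and independent points can be appended. ∎
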